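\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\col}{col}

\title{Exact Reconstruction of Well-Conditioned Training Sets after Gradient Descent: A Polynomial-Time Attack on $C$-Class Two-Layer Networks of Width $N^{1+O(1/C)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

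\begin{document}
\maketitle

\begin{abstract}
The weight change of an infinitely wide network determines its training set. Much less is known about the width at which an efficient algorithm can find that set. We study a two-layer ReLU network with $C$ outputs, whose hidden layer is trained by full-batch gradient descent on the squared loss from a Gaussian initialization known to the attacker. The $N$ training inputs are linearly independent unit vectors. We give a polynomial-time attack that with high probability recovers \emph{every input exactly}, after any given number of steps and without linearizing the training. For $C\ge7$ it needs width $N^{1+2/(C-1)}$, up to a factor polynomial in $C$, $\log N$, the condition number of the inputs, and an entrywise bound on the infinite-width residuals. For uniformly random inputs in dimension at least $2N$, this is $\tO(N^{11/9})$ with ten classes and $\tO(N)$ with $\log N$ classes. The latter is optimal up to logarithms, even among attacks with unlimited computation. The attack uses the network's random initial outputs, which give each example its own direction in class space. These fingerprints survive training and allow the examples to be extracted one at a time.
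\end{abstract}

\section{Introduction}

Publishing a trained model can amount to publishing its training data. \citet{haim} recovered training images from the weights of a classifier. \citet{loo} proved that at infinite width, when the initialization is known, any zero of a parameter-matching loss contains the whole training set. Their experiments showed that a finite network resolves only a limited number of images, and that this number grows with the width and with the number of classes. They left both observations for further study. \citet{iurada} later proposed a law for the first: $N$ inputs in dimension $d$ become recoverable once the model has about $Nd$ parameters. For a two-layer network, this means width about $N$.

Existing guarantees stop well short of this law. Most describe the minimizers of a nonconvex loss without finding them. They also replace training by a linear model or a single gradient, or require far more than $N$ neurons. This leaves two questions: \emph{Can an efficient attacker recover a whole training set, after actual training, at close to the smallest possible width?} And \emph{how can additional classes help?}

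We answer them for two-layer ReLU networks with a known Gaussian initialization and a fixed output layer, trained by full-batch gradient descent on the squared loss, on linearly independent unit inputs. Our \textbf{contributions} are as follows. Each width bound hides a polynomial in $C$, $\log N$, the inverse failure probability, and the two data parameters of Assumption~\ref{ass}.

\textbf{We give an exact polynomial-time attack at width $N^{1+2/(C-1)}$} for $C\ge7$ classes, and at width $N^{8/(C-1)}$ for $3\le C\le6$ (Theorem~\ref{thm:main}). It does not need the labels, the learning rate or the number of steps. If $N$ is known and the width is at least $d$, it also tolerates noise in the weights, and then recovers the inputs approximately and up to sign (Theorem~\ref{thm:noise}).

\textbf{We control nonlinear training at linear width, example by example.} At width $m$, the residuals of all $N$ examples together stay within Euclidean distance $\tO(\sqrt{N/m})$ of their kernel trajectory (Theorem~\ref{thm:dyn}). Hence the random initial output of each example remains visible in its dual coefficient (Proposition~\ref{prop:finger}).

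\textbf{We determine the resolving capacity up to logarithms} for uniformly random inputs with $N\le d/2$ and $C\asymp\log N$. Width $\tO(N)$ suffices for efficient exact recovery. At width $o(N)$, no attack that outputs polynomially many guesses obtains constant correlation with a constant fraction of the inputs (Section~\ref{sec:capacity}).

\section{Background and Related Works}

\textbf{Dataset Reconstruction.} The attacks of \citet{haim}, \citet{buzaglo} and \citet{loo} fit the weights, or their change, by a combination of per-example gradients. For random features with more than $Nd$ parameters up to logarithms, \citet{iurada} show that if the features of $N$ points span the training features, then each of these points is near a training input. \citet{tansley} prove that global minimizers of the matching loss approximate the data in sufficiently wide random feature models. For analytic activations and weight decay towards the initialization, \citet{cartis} prove identifiability at stationary points of two-layer networks of width above $N(d+2)$. These results do not bound the time needed to find the data. \citet{shen} recover data by tensor decomposition from KKT points of networks with polynomial activations, under a rank condition that needs $\Omega(d^2)$ neurons.

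\textbf{Gradient Inversion.} \citet{wang} approximately recover a small batch from one gradient, using Gaussian moment identities and tensor decomposition. The moment matrix in our attack is of the same kind. \citet{kariyappa} treat inversion as source separation. SPEAR \citep{spear} obtains exact recovery from the low rank of a gradient and the zeros created by the ReLU, in time exponential in the batch size. SPEAR++ \citep{spearpp} scales this approach empirically through dictionary learning \citep{spielman}. We use the same two structural facts.

\textbf{Neural Tangent Kernel.} Wide networks follow kernel gradient descent \citep{jacot,lee}. We work in the multiclass version of the model of \citet{du}, with Gaussian output weights, and borrow their device of confining activation changes to small preactivations. \citet{oymak} prove convergence at moderate width. Reconstruction needs more than convergence, namely a total residual error of $o(1)$ when the residual itself has norm about $\sqrt N$.

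\textbf{Subspace Methods and Filtering.} Scanning for directions at which a matrix loses rank is the idea behind MUSIC \citep{schmidt}, and is related to tensor decomposition from slices \citep{leurgans}. Our reweighting step is the filter of robust statistics \citep{dkk,sever}.

\section{A Reconstruction Attack from Output Fingerprints}
\label{sec:attack}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. On $\R^m$ we also use $\langle g,g'\rangle_m=g\cdot g'/m$ and its norm $\|\cdot\|_m$. The inputs $x_i$ and labels $y_i$ are the rows of $X\in\R^{N\times d}$ and $Y\in\R^{N\times C}$. The network is
\[
f_W(x)=m^{-1/2}A^\top\relu(Wx),\qquad W\in\R^{m\times d},\quad A\in\R^{m\times C}.
\]
The entries of $W_0$ and $A$ are independent standard Gaussians, and their rows are $w_j$ and $a_j$. Keeping $A$ fixed, we take $T\ge1$ gradient steps of size $\eta$ on $\frac12\sum_i\|y_i-f_W(x_i)\|^2$, with $\relu'(0)=0$. The data, $\eta$ and $T$ do not depend on the initialization. Put $\Delta W=W_T-W_0$ and $\bar T=\min\{\eta T,1\}$.

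Let $G=XX^\top$. The infinite-width kernel and its propagator are
\[
K_{ik}=G_{ik}\Big(\frac14+\frac{\arcsin G_{ik}}{2\pi}\Big),\qquad M_t=(I-\eta K)^t .
\]

\begin{assumption}\label{ass}
The inputs are $N\ge2$ unit vectors. The spectrum of $G$ lies in $[1/\kappa,\kappa]$ for some $\kappa\ge2$, and $0<\eta\le1/\kappa$. For all $t\ge0$, the entries of $M_t[Y,\mathbf1]$ and $GM_t[Y,\mathbf1]$ have absolute value at most $R$, where $R\ge1$ and $\mathbf 1$ is the all-ones column.
\end{assumption}

We have $K=\E[DGD]$, where $D$ is the diagonal activation pattern of a random neuron and $\E D^2=I/2$. So the spectrum of $K$ lies in $[1/(2\kappa),\kappa/2]$. Any linearly independent unit inputs admit some $\kappa$, and for labels in $[-1,1]^C$ one may always take $R=\kappa\sqrt N$. For random inputs, $\kappa$ is constant and $R$ is logarithmic (Proposition~\ref{prop:random}).

\begin{theorem}\label{thm:main}
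There is an absolute constant $\gamma_0$ with the following property. Let Assumption~\ref{ass} hold, and let $C\ge3$, $\delta\in(0,1)$ and $\Lambda\ge\max\{2,\kappa RC\log(m)/\delta\}$. Suppose that
\begin{equation}\label{eq:width}
m\ge\Lambda^{\gamma_0}N^{\nu},\qquad \nu=\frac{\max\{C+1,8\}}{C-1}.
\end{equation}
Then with probability at least $1-\delta$ over the initialization, the attack below, given $(A,W_0,W_T,\Lambda)$, outputs exactly $\{x_1,\dots,x_N\}$. The attack is deterministic. It uses $(md)^{O(1)}$ real arithmetic operations and singular value decompositions of polynomial size, with an exponent independent of $C$.
\end{theorem}

\textbf{The Idea.} Let $z_{ji}=w_j\cdot x_i$, and let $\alpha_i\in\R^C$ be the residual of example $i$ summed over training. If no activation changed, row $j$ of $\Delta W$ would be
\[
m^{-1/2}\sum_i(a_j\cdot\alpha_i)\,1\{z_{ji}>0\}\,x_i .
\]
The column space of $\Delta W$ would then have one basis vector per example, and the task is to find this basis. Correlating the $i$th basis vector with $w_ja_j^\top$ gives approximately a multiple of $x_i\alpha_i^\top$. If we guess the direction of $\alpha_i$ and project it out, that basis vector falls into the near-kernel of a linear map that we can compute. Since $\alpha_i$ depends on the Gaussian initial outputs, the $N$ directions are typically about $N^{-1/(C-1)}$ apart. The error in the map is about $\sqrt{N/m}$. Comparing the two gives the exponent $1+2/(C-1)$.

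\textbf{Parameters.} For absolute constants $\gamma_1,\gamma_2$, set
\[
\theta=\frac1\Lambda,\quad \zeta=\Lambda^{-\gamma_1},\quad
q=\min\Big\{C-1,\Big\lceil\frac{\log N}{\log\Lambda}\Big\rceil\Big\},\quad
\rho=N^{-1/q},\quad \varepsilon=\rho\zeta^2,\quad
k_0=\Big\lceil\gamma_2\frac{\log(N\Lambda)}{\log\Lambda}\Big\rceil .
\]
Either $q=C-1$ or $\rho\ge1/\Lambda$, so
\begin{equation}\label{eq:q}
\Lambda^q\le N\Lambda,\qquad N^{-1/(C-1)}\le\Lambda\rho .
\end{equation}
Let $\cU$ be an $\varepsilon$-net of the unit sphere in the span of the first $q+1$ coordinates of $\R^C$. For $u\in\cU$, let $\Pi_u$ project onto the $q$-dimensional orthogonal complement of $u$ within that span. Normalizing grid points gives an $r$-net of the unit sphere in $\R^n$ of size at most $(9/r)^n$. We use such nets throughout, so $|\cU|\le(N\Lambda)^{O(\gamma_1)}$ by \eqref{eq:q}.

\textbf{The Attack.} Let $\cV=\col(\Delta W)$ and $N=\dim\cV$. Let $\Pi$ project onto the row space of $\Delta W$, and let $P$ project onto $\col(A)^\perp$. Give $\cV$ the Euclidean norm $\|Pg\|_m$, and define
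\[
\cM g=\sqrt{\frac\pi2}\;\frac1m\sum_jg_j\,\Pi w_ja_j^\top\in\R^{d\times C},\qquad
\mathcal D(g,g')=\frac1m\sum_j\big||g_j|-|g'_j|\big| .
\]
The attack has four steps, and it reports failure if one is undefined.
\begin{enumerate}
\item \emph{Search.} For $u\in\cU$, consider the linear map $L_ug=(\cM Pg)\Pi_u$ on $\cV$. Let $\cV_u$ be the span of its right singular vectors with singular value at most $\rho\zeta$. If $1\le\dim\cV_u\le k_0$, add a $\zeta$-net of the unit sphere of $\cV_u$ to the list of candidates.
\item \emph{Test.} For each candidate $g$, let $\hat x$ and $\hat u$ be the top left and right singular vectors of $\cM Pg$. Keep $g$ if $\mathcal D(Pg,A\hat u)\le\sqrt\zeta$.
\item \emph{Filter.} For each kept $g$, start from weights $\omega_j=1\{w_j\cdot\hat x\le-\theta\}$. Minimize $\sum_j\omega_jh_j^2$ over $h\in\cV+\col(A)$ subject to $\langle Ph,Pg\rangle_m=1$. If the minimum is zero, record $Ph$. Otherwise multiply each $\omega_j$ by $1-h_j^2/\max_{l:\omega_l>0}h_l^2$ and minimize again.
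\item \emph{Solve.} Keep one recorded vector from each line through the origin, and call these $g^{(1)},\dots,g^{(N)}$. Solve $P\Delta W=\sum_ig^{(i)}\tilde x_i^\top$ for the $\tilde x_i$, and then $\Delta W=\sum_i\tilde b_i\tilde x_i^\top$ for the $\tilde b_i$. For each $i$, output the vector $x=\pm\tilde x_i/\|\tilde x_i\|$ for which $\tilde b_i$ vanishes on $\{j:w_j\cdot x\le-\theta\}$.
\end{enumerate}

\textbf{Conventions for the Proofs.} We write $a\lesssim b$, or $a=\tO(b)$, if $|a|\le\Lambda^\gamma b$ for an absolute constant $\gamma$ that does not depend on $\gamma_0,\gamma_1,\gamma_2$. We choose $\gamma_1$, then $\gamma_2$, then $\gamma_0$ sufficiently large. In particular $\sqrt{N/m}\le\varepsilon$, by \eqref{eq:width} and \eqref{eq:q}. A bound holds \emph{with overwhelming probability} if its failure probability can be made smaller than any fixed power of $1/m$ by enlarging $\gamma$. Union bounds over $m^{O(1)}$ such events are implicit. In the analysis, $\Pi$ denotes the projector onto the span of the inputs. Section~\ref{sec:exact} shows that this is the projector the attack computes.

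\textbf{Statistics of the Initial Neurons.} Let $\varsigma_{ji}=\sign z_{ji}$ and $H_{ji}=\relu(z_{ji})$. Let $p=(\mu,v)$, where $\mu\in\R^C$ and $v\in\R^{N\times C}$ has rows $v_k$. Define
\[
(\cS v)_j=\sum_k\varsigma_{jk}\,a_j\cdot v_k,\qquad \Phi p=A\mu+\cS v,\qquad
\tail(v)^2=\|v\|^2-\max_k\|v_k\|^2 .
\]
Let $\Gamma=\frac2\pi\arcsin G$, taken entrywise. This is the covariance of a row of $\varsigma$. It is a convex combination of Hadamard powers of $G$, so it has unit diagonal and, by the Schur product theorem, spectrum in $[1/\kappa,\kappa]$. The following estimates are proved in Appendix~\ref{app:stats}. They are uniform in $p$, so we may apply them to coefficients that depend on the initialization.

\begin{lemma}\label{lem:stats}
If $m\ge\Lambda^{\gamma_0}N$, then with overwhelming probability $\max_j\|a_j\|\lesssim1$, $\|W_0\Pi\|_\op\lesssim\sqrt m$, and the following hold for all $p=(\mu,v)$, $g\in\R^m$ and $\beta\in\R^N$.
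\begin{enumerate}
\item[(a)] $\|\Phi p\|_m^2=\|\mu\|^2+\langle v,\Gamma v\rangle+\tO(\sqrt{N/m})\|p\|^2$. Also $\|\cM g\|\lesssim\|g\|_m$ and $\|\cM\cS v-X^\top v\|\lesssim\sqrt{N/m}\,\|v\|$.
\item[(b)] $\|\beta\|\lesssim\|H\beta\|_m\lesssim\|\beta\|+|\beta\cdot\mathbf1|$.
\item[(c)] If $v_i=0$ and $s\in\{\pm1\}$, then $\sum_{j:\,sz_{ji}\le-2\theta}(\Phi p)_j^2\gtrsim m\|p\|^2$.
\item[(d)] For every $I\subseteq[m]$, $\sum_{j\in I}(\Phi p)_j^2\lesssim(|I|+N)\|p\|^2$.
\item[(e)] If $\|p\|\le1$, then $\tail(v)^8\lesssim\mathcal D(\cS v,A\mu)+\sqrt{N/m}$.
\end{enumerate}
\end{lemma}

\section{Gradient Descent for Networks of Linear Width}
\label{sec:dyn}

Let $r_t\in\R^{N\times C}$ have rows $r_{t,i}=y_i-f_{W_t}(x_i)$, and let $Z_t=W_tX^\top$. The kernel trajectory with the same starting point is $r_t^\infty=M_tr_0$.

\begin{theorem}\label{thm:dyn}
Let Assumption~\ref{ass} hold, let $\Lambda$ be as in Theorem~\ref{thm:main}, and suppose $m\ge\Lambda^{\gamma_0}N$. With overwhelming probability, for all $t\ge0$,
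\[
\max_{j,i}|(Z_t-Z_0)_{ji}|\lesssim m^{-1/2},\qquad
\|r_t\|\lesssim\sqrt N e^{-\eta t/(4\kappa)},\qquad
\|r_t-r_t^\infty\|\lesssim\sqrt{N/m}.
\]
\end{theorem}

For $F\in\R^{m\times N}$, define $\cJ_F:\R^{N\times C}\to\R^{m\times N}$ by $(\cJ_Fv)_{ji}=F_{ji}\,a_j\cdot v_i$. Its adjoint and norm satisfy
\begin{equation}\label{eq:J}
(\cJ_F^*U)_i=\sum_jF_{ji}U_{ji}a_j,\qquad
\|\cJ_F\|_\op^2\le\max_j\|a_j\|^2\,\max_i\sum_jF_{ji}^2 .
\end{equation}
Let $S_t=1\{Z_t>0\}$ and $S=S_0$. The initial kernel is $\hat Kv=\frac1m\cJ_S^*((\cJ_Sv)G)$, and it has expectation $Kv$. The next lemma concerns only the initialization, and is proved in Appendix~\ref{app:band}.

\begin{lemma}\label{lem:band}
Let $m\ge\Lambda^{\gamma_0}N$. Fix $\tau\in[m^{-1/2},N^{-1/2}]$, and put $\chi_{ji}=1\{|z_{ji}|\le\tau\}$. With overwhelming probability, and with constants independent of $\tau$:
\begin{enumerate}
\item[(a)] $\sum_j\chi_{ji}\lesssim m\tau$, $\ \sum_j\chi_{ji}\chi_{jk}\lesssim m\tau^2$ for $i\ne k$, and $\sum_k\chi_{jk}|G_{ki}|\lesssim1$.
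\item[(b)] For all $v$, $\|\hat Kv-Kv\|\lesssim m^{-1/2}\|v\|$ and $\|\chi\circ((\cJ_Sv)G)\|^2\lesssim m\tau\|v\|^2$, where $\circ$ is the entrywise product.
\item[(c)] For all $t$, every entry of $r_t^\infty$ and of $(\cJ_Sr_t^\infty)G$ is $\tO(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Put $U_t=(\cJ_{S_t}r_t)G$. Let $\bar S_t\in[0,1]^{m\times N}$ hold the secant slopes of the ReLU between $Z_t$ and $Z_{t+1}$, with $\bar S_t=S_t$ at entries that do not move. Gradient descent gives exactly
\begin{equation}\label{eq:gd}
W_{t+1}-W_t=\frac{\eta}{\sqrt m}(\cJ_{S_t}r_t)X,\qquad
Z_{t+1}-Z_t=\frac\eta{\sqrt m}U_t,\qquad
r_{t+1}=r_t-\frac\eta m\cJ_{\bar S_t}^*U_t .
\end{equation}
For $b\in[1/m,1]$, splitting the following sum where its two bounds cross shows that
\begin{equation}\label{eq:sum}
\eta\sum_{t<n}\min\{b,\sqrt Ne^{-\eta t/(4\kappa)}\}\lesssim b\min\{\eta n,1\}.
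\end{equation}
Let $e_t=r_t-r_t^\infty$. For a value of $\tau$ chosen below, we prove by induction that
\[
\text{(i) }\max_{j,i}|(Z_t-Z_0)_{ji}|\le\tau,\qquad
\text{(ii) }\|r_t\|\le\Big(1-\frac\eta{4\kappa}\Big)^t\|r_0\|,\qquad
\text{(iii) }\|e_t\|\le1 .
\]
These hold at $t=0$, and $\|r_0\|\lesssim\sqrt N$ by Lemma~\ref{lem:band}(c). Suppose that they hold up to time $t$.

\emph{Preactivations.} By (i), $S_t-S$ is supported on $\chi$. By (iii) and Lemma~\ref{lem:band}(c), $\max_i\|r_{t,i}\|\lesssim1$. Write
\[
U_t=(\cJ_Sr_t^\infty)G+(\cJ_Se_t)G+(\cJ_{S_t-S}r_t)G .
\]
Each term has entries $\tO(1)$. For the first, use Lemma~\ref{lem:band}(c). For the second, use (iii) and Cauchy--Schwarz. For the third, use the last bound of Lemma~\ref{lem:band}(a). The entries of $U_t$ are also $\tO(\|r_t\|)$, and the same bounds hold at earlier times. By (ii) and \eqref{eq:sum}, the entries of $Z_{t+1}-Z_0$ are at most $\Lambda^\gamma m^{-1/2}$ in absolute value, for an absolute $\gamma\ge0$ independent of $\tau$. We fix $\tau=\Lambda^\gamma m^{-1/2}$ from the outset. This is at most $N^{-1/2}$ for large $\gamma_0$. Thus (i) holds at time $t+1$, and $\bar S_t-S$ is also supported on $\chi$.

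\emph{Residuals.} We have $r_{t+1}=(I-\eta K)r_t-\eta\xi_t$, where
\[
\xi_t=(\hat K-K)r_t+\frac1m\cJ_S^*\big((\cJ_{S_t-S}r_t)G\big)+\frac1m\cJ_{\bar S_t-S}^*U_t .
\]
By \eqref{eq:J} and Lemma~\ref{lem:band}, $\|\xi_t\|\lesssim\sqrt\tau\|r_t\|$. For large $\gamma_0$ this gives $\|\xi_t\|\le\|r_t\|/(4\kappa)$, which proves (ii).

For (iii) we bound the three terms more carefully. The first is $\tO(\sqrt{N/m})$. The inner product of the second with any unit $v$ is
\[
\frac1m\big\langle\chi\circ((\cJ_Sv)G),\ \cJ_{S_t-S}r_t\big\rangle
\lesssim\frac1m\sqrt{m\tau}\sqrt{m\tau}\,\|r_t\|\lesssim\tau\sqrt N .
\]
Each row of the third is $1/m$ times a sum of $\tO(m\tau)$ vectors of norm $\tO(1)$, so this term is also $\tO(\tau\sqrt N)$. Hence $\|\xi_t\|\lesssim\sqrt{N/m}$. Since $e_{t+1}=(I-\eta K)e_t-\eta\xi_t$ and $e_0=0$,
\[
\|e_{t+1}\|\le2\kappa\max_{t'\le t}\|\xi_{t'}\|\lesssim\sqrt{N/m}.
\]
This proves (iii) and the last claim of the theorem.
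\end{proof}

\section{What Makes Datapoints Distinguishable?}
\label{sec:finger}

Following \citet{loo}, we view the dual coefficients as accumulated residuals, $\alpha=\eta\sum_{t<T}r_t$. The \emph{fingerprint} of example $i$ is $u_i=\alpha_i/\|\alpha_i\|$. For $c\in\R^N$, let $v(c)$ have rows $c_iu_i$, and put $\mu(c)=\sum_ic_iu_i$ and $p(c)=(\mu(c),v(c))$. Note that $\|v(c)\|=\|c\|$.

\begin{proposition}\label{prop:finger}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta/2$,
\[
\Delta W=m^{-1/2}\sum_i\lambda_ib_ix_i^\top,\qquad \lambda_i\gtrsim\bar TN^{-1/C},
\]
where the vectors $b_i\in\R^m$ and their combinations $b(c)=\sum_ic_ib_i$ satisfy:
\begin{enumerate}
\item[(F1)] $\|b(c)-\Phi p(c)\|_m\le\varepsilon\|c\|$ for all $c$.
\item[(F2)] $(b_i)_j=(1+\varsigma_{ji})\,a_j\cdot u_i$ whenever $|z_{ji}|\ge\theta/2$.
\item[(F3)] For each $u\in\cU$, at most $k_0$ indices $i$ have $\|\Pi_uu_i\|\le\rho\sqrt\zeta$.
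\end{enumerate}
\end{proposition}

\begin{proof}
Take $\tau\lesssim m^{-1/2}$ and $\chi$ from the previous proof. Put $Q=\eta\sum_{t<T}M_t$ and $\alpha^\infty=Qr_0$. Summing \eqref{eq:gd} gives
\[
\Delta W=m^{-1/2}(\cJ_S\alpha+E)X,\qquad E=\eta\sum_{t<T}\cJ_{S_t-S}r_t .
\]
Both $r_t$ and $r_t^\infty$ have norm $\tO(\sqrt Ne^{-\eta t/(4\kappa)})$ and rows of norm $\tO(1)$. So Theorem~\ref{thm:dyn} and \eqref{eq:sum} give
\begin{equation}\label{eq:alpha}
\|\alpha-\alpha^\infty\|\lesssim\bar T\sqrt{N/m},\qquad
\max_i\|\alpha_i\|\lesssim\bar T,\qquad |E_{ji}|\lesssim\bar T\chi_{ji}.
\end{equation}

\emph{Anti-concentration.} Condition on a $W_0$ that satisfies Lemma~\ref{lem:stats}(b). The matrix $\alpha^\infty=Q(Y-m^{-1/2}H^\top A)$ then has independent Gaussian columns with covariance $QH^\top HQ/m$. An eigenvalue $\lambda$ of $K$ gives the eigenvalue
\[
\frac{1-(1-\eta\lambda)^T}{\lambda}\ge\frac12\min\{\eta T,1/\lambda\}\ge\frac{\bar T}\kappa
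\]
of $Q$. So the covariance of $\alpha^\infty$ is at least $\sigma^2I$ for a deterministic $\sigma\gtrsim\bar T$. By the bound on a Gaussian density, any $n$ fixed orthonormal coordinates of $\alpha^\infty$ satisfy
\begin{equation}\label{eq:ball}
\Pr\big(\text{all $n$ coordinates lie in }[-b,b]\big)\le(b/\sigma)^n\qquad\text{for all }b>0 .
\end{equation}

\emph{The coefficients are not too small.} Apply \eqref{eq:ball} with $n=C$. Except with probability $\delta/8$, every $\|\alpha_i^\infty\|$ is at least $\sigma(\delta/(8N))^{1/C}$. Since $C\ge3$, integrating \eqref{eq:ball} gives $\E\|\alpha_i^\infty\|^{-2}\le3/\sigma^2$. So except with probability $\delta/8$, we have $\sum_i\|\alpha_i^\infty\|^{-2}\le24N/(\delta\sigma^2)$. By \eqref{eq:width}, $\sqrt{N/m}\le\Lambda^{-\gamma_0/2}N^{-1/C}$, and so \eqref{eq:alpha} implies $\|\alpha_i\|\ge\|\alpha_i^\infty\|/2$. With $\lambda_i=\|\alpha_i\|/2$, we obtain
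\begin{equation}\label{eq:lambda}
\min_i\lambda_i\gtrsim\bar TN^{-1/C},\qquad \sum_i\lambda_i^{-2}\lesssim N/\bar T^2 .
\end{equation}

\emph{Properties (F1) and (F2).} Let $b_i$ be column $i$ of $\cJ_S\alpha+E$ divided by $\lambda_i$. Then
\[
(b_i)_j=(1+\varsigma_{ji})\,a_j\cdot u_i+E_{ji}/\lambda_i .
\]
As $\tau<\theta/2$, this gives (F2). With $\beta_i=\bar T|c_i|/\lambda_i$, Lemma~\ref{lem:band}(a) and \eqref{eq:lambda} give
\[
\|b(c)-\Phi p(c)\|_m^2\lesssim\frac1m\sum_{i,k}\beta_i\beta_k\sum_j\chi_{ji}\chi_{jk}
\lesssim\tau\sum_i\beta_i^2+\tau^2\Big(\sum_i\beta_i\Big)^2
\lesssim\Big(\frac{N^{2/C}}{\sqrt m}+\frac Nm\Big)\|c\|^2 .
\]
By \eqref{eq:width}, both terms in the last bracket are at most $\Lambda^{-\gamma_0/2}N^{-2/(C-1)}$. The first term is the reason for the $8$ in the definition of $\nu$. Now \eqref{eq:q} gives (F1) for large $\gamma_0$.

\emph{Property (F3).} If $\|\Pi_uu_i\|\le\rho\sqrt\zeta$, then \eqref{eq:alpha} gives $\|\Pi_u\alpha_i^\infty\|\lesssim\bar T\rho\sqrt\zeta$. For large $\gamma_1$, it follows that $\|\Pi_u\alpha_i^\infty\|\le\sigma\rho/\Lambda$. By \eqref{eq:ball}, this happens for $k_0$ given indices with probability at most $(\rho/\Lambda)^{qk_0}\le(N\Lambda)^{-k_0}$. The union over $u$ and over index sets has probability at most $|\cU|\Lambda^{-k_0}$, which is at most $\delta/8$ for large $\gamma_2$.

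Finally, the events of overwhelming probability fail with total probability at most $1/m\le\delta/8$.
\end{proof}

\section{From Fingerprints to Exact Reconstruction}
\label{sec:exact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:stats} and Proposition~\ref{prop:finger} both hold. The rest of the proof is deterministic.

Polarizing Lemma~\ref{lem:stats}(a) gives $\langle A\mu,\cS v\rangle_m=\tO(\varepsilon)\|\mu\|\|v\|$. Since $\|A\mu\|_m\ge\|\mu\|/2$, we get $\|(I-P)\cS v\|_m\lesssim\varepsilon\|v\|$. Together with (F1) and $PA=0$, this yields
\begin{equation}\label{eq:coord}
\|Pb(c)-\cS v(c)\|_m\lesssim\varepsilon\|c\|,\qquad
\Big\|\cM Pb(c)-\sum_ic_ix_iu_i^\top\Big\|\lesssim\varepsilon\|c\| ,
\end{equation}
and hence
\begin{equation}\label{eq:norms}
\|c\|\lesssim\|Pb(c)\|_m\lesssim\|c\|,\qquad \|Pb_i\|_m=1+\tO(\varepsilon).
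\end{equation}
So the $Pb_i$ are linearly independent. It follows that the $b_i$ form a basis of $\cV$, and that the row space of $\Delta W$ is the span of the inputs.

\emph{The search spaces are small.} Fix $u\in\cU$, and let $c\ne0$ vanish at the exceptional indices in (F3). By \eqref{eq:coord} and \eqref{eq:norms}, for large $\gamma_1$,
\[
\|L_ub(c)\|\ge\big(\kappa^{-1/2}\rho\sqrt\zeta-\tO(\rho\zeta^2)\big)\|c\|>\rho\zeta\,\|Pb(c)\|_m .
\]
Thus $\cV_u$ meets a subspace of codimension at most $k_0$ only at zero, and $\dim\cV_u\le k_0$.

\emph{Every example passes the test.} Fix $i$. Some $u\in\cU$ has $\|\Pi_uu_i\|\le\varepsilon$, and then $\|L_ub_i\|\lesssim\varepsilon$. The distance from $b_i$ to $\cV_u$, in the norm of $\cV$, is therefore $\tO(\varepsilon/(\rho\zeta))=\tO(\zeta)$. So some candidate $g$ has $\|Pg-Pb_i\|_m\lesssim\zeta$, and $\cM Pg=x_iu_i^\top+\tO(\zeta)$. By singular vector perturbation \citep{wedin}, $\hat x$ and $\hat u$ are within $\tO(\zeta)$ of $\pm x_i$ and $\pm u_i$. Also, $Pg$ is within $\tO(\zeta)$ in $\|\cdot\|_m$ of the vector $(\varsigma_{ji}\,a_j\cdot u_i)_j$, whose entries have the same absolute values as those of $Au_i$. Hence $\mathcal D(Pg,A\hat u)\lesssim\zeta$, and $g$ is kept.

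\emph{Nothing else passes.} Let $g=b(c)$ be kept. Then $\|c\|\lesssim1$ and $\mathcal D(\cS v(c),A\hat u)\lesssim\sqrt\zeta$. Apply Lemma~\ref{lem:stats}(e) to $(\hat u,v(c))$ rescaled to unit norm. This gives $\tail(v(c))\lesssim\zeta^{1/16}$, so $c$ is within $\tO(\zeta^{1/16})$ of a vector supported on a single index $i$. Since $\|Pg\|_m=1$, \eqref{eq:norms} forces $|c_i|=1+\tO(\zeta^{1/16})$. As above, there is a sign $s$ with
\begin{equation}\label{eq:close}
\|\hat x-sx_i\|\lesssim\zeta^{1/16},\qquad |\langle Pb_i,Pg\rangle_m|\ge\tfrac12 .
\end{equation}
The index $i$ is unique, because $\|x_i\pm x_k\|^2\ge2/\kappa$ for $k\ne i$.

\emph{The filter is exact.} Fix a kept $g$, with $i$ and $s$ as in \eqref{eq:close}, and write $\ell(h)=\langle Ph,Pg\rangle_m$. Put $b^*=b_i-(1-s)Au_i$. Then $Pb^*=Pb_i$, and by (F2), $b^*_j=0$ whenever $sz_{ji}\le-\theta/2$. Define
\[
J=\{j:w_j\cdot\hat x\le-\theta\},\qquad I_0=\{j:|w_j\cdot(\hat x-sx_i)|>\theta/2\}.
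\]
Since $\hat x$ lies in the range of $\Pi$ and $\|W_0\Pi\|_\op\lesssim\sqrt m$, we have $|I_0|\lesssim\zeta^{1/8}m$. Call the indices in $J\setminus I_0$ good and those in $J\cap I_0$ bad. The vector $b^*$ vanishes at every good index. Every $j\notin I_0$ with $sz_{ji}\le-2\theta$ is good.

Consider $e\in\cV+\col(A)$ with $\ell(e)=0$. Write $e=tb^*+A\mu'+b(c')$ with $c'_i=0$, and put $p'=(\mu'+\mu(c'),v(c'))$. By \eqref{eq:norms} and \eqref{eq:close}, $|t|\lesssim\|c'\|\le\|p'\|$. In particular, $p'=0$ implies $e=0$. Now (F1) and Lemma~\ref{lem:stats}(c),(d) give
\begin{equation}\label{eq:spread}
\sum_{j:\,sz_{ji}\le-2\theta}e_j^2\gtrsim m\|p'\|^2,\qquad
\max_{|I|\le|I_0|}\sum_{j\in I}e_j^2\lesssim(|I_0|+N+\varepsilon^2m)\|p'\|^2\lesssim\zeta^{1/8}m\|p'\|^2 .
\end{equation}
The first bound uses that $b^*$ vanishes on its range of summation.

We claim that the filter never removes more total weight from good indices than from bad ones. This is true at the start. While it is true, the good indices have lost total weight at most $|I_0|$. Therefore $\sum_{\rm good}\omega_je_j^2$ is at least the first sum in \eqref{eq:spread} minus twice the maximum there. For large $\gamma_1$, every $e$ as above then satisfies
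\begin{equation}\label{eq:goodbad}
\sum_{\rm good}\omega_je_j^2\gtrsim m\|p'\|^2,\qquad
\sum_{\rm bad}\omega_je_j^2\le\sum_{\rm good}\omega_je_j^2 .
\end{equation}
Let $h$ be the current minimizer, and take $e=h-b^*/\ell(b^*)$. Optimality gives $\sum_j\omega_jh_je_j=0$, and $h_j=e_j$ at good indices. By Cauchy--Schwarz and \eqref{eq:goodbad},
\[
\sum_{\rm good}\omega_jh_j^2=-\sum_{\rm bad}\omega_jh_je_j
\le\Big(\sum_{\rm bad}\omega_jh_j^2\Big)^{1/2}\Big(\sum_{\rm good}\omega_jh_j^2\Big)^{1/2}.
\]
So $\sum_{\rm good}\omega_jh_j^2\le\sum_{\rm bad}\omega_jh_j^2$. The next update removes weight in proportion to $\omega_jh_j^2$, and hence preserves the claim.

Each update sets a positive weight to zero, so there are at most $m$ updates. When the minimum is zero, $\sum_{\rm good}\omega_je_j^2=0$, and \eqref{eq:goodbad} gives $e=0$. The recorded vector is exactly $Pb_i/\ell(b^*)$.

\emph{Solving for the inputs.} The recorded lines are exactly those spanned by $Pb_1,\dots,Pb_N$. After relabelling, $\tilde x_i$ and $\tilde b_i$ are nonzero multiples of $x_i$ and $b_i$. By (F2), $b_i$ vanishes where $z_{ji}\le-\theta$ and equals $2Au_i$ where $z_{ji}\ge\theta$. It is not identically zero on the second set, by Lemma~\ref{lem:stats}(c) with $p=(u_i,0)$ and $s=-1$. So the attack selects the correct sign.

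\emph{Running time.} There are at most $|\cU|(9/\zeta)^{k_0}=(N\Lambda)^{O(1)}=m^{O(1)}$ candidates. Each needs one singular value decomposition and at most $m+1$ least-squares solves.
\end{proof}

Once training has converged, evaluating $f_{W_T}$ at the recovered inputs also reveals the labels, with total error $\tO(\sqrt Ne^{-\eta T/(4\kappa)})$ by Theorem~\ref{thm:dyn}.

\textbf{Noisy Weights.} Exact recovery needs exact weights, but the first two steps of the attack do not.

\begin{theorem}\label{thm:noise}
In the setting of Theorem~\ref{thm:main}, suppose also that $d\le m$ and that $N$ is known. With probability at least $1-\delta$, the following holds for every $\Xi$ with $\|\Xi\|_\op\le\Lambda^{-\gamma_0}\bar TN^{-2/(C-1)}$. Run Search and Test on the best rank-$N$ approximation of $\Delta W+\Xi$. Then each kept $\hat x$ is within $1/\Lambda$ of some $\pm x_i$, and every $i$ occurs.
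\end{theorem}

The proof is in Appendix~\ref{app:noise}. For scale, \eqref{eq:gd} and Theorem~\ref{thm:dyn} give $\|\Delta W\|\lesssim\bar T\sqrt N$, so the root-mean-square entry of $\Delta W$ is $\tO(\bar T/\sqrt m)$. The theorem therefore covers independent Gaussian noise whose standard deviation is $\Lambda^{-O(1)}N^{-2/(C-1)}$ times that entry.

\section{How Many Datapoints Can a Network Resolve?}
\label{sec:capacity}

For random inputs, we can evaluate $\kappa$ and $R$ and compare Theorem~\ref{thm:main} with a lower bound. Both propositions below are proved in Appendix~\ref{app:random}.

\begin{proposition}\label{prop:random}
There is an absolute constant $\kappa$ with the following property. Let $2\le N\le d/2$ and $0<\eta\le1/\kappa$. Let the pairs $(x_i,y_i)$ be independent, with $x_i$ uniform on the unit sphere and $y_i\in[-1,1]^C$ depending arbitrarily on $x_i$. With probability at least $1-\delta-O(e^{-\Omega(d)})$, Assumption~\ref{ass} holds with this $\kappa$ and $R=O(\log(NC/\delta))$.
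\end{proposition}

\begin{proposition}\label{prop:lower}
Let the inputs be independent and uniform on the unit sphere, let the labels be fixed, and suppose $2m\le N\le d/2$. Any attack that computes unit vectors $\hat x_1,\dots,\hat x_n$ from $(A,W_0,W_T)$ satisfies
\[
\E\,\frac1N\sum_i\max_l(\hat x_l\cdot x_i)^2=O\Big(\frac mN+\frac{\log(2n)}d\Big).
\]
\end{proposition}

For such data, width $N^\nu(C\log(N)/\delta)^{O(1)}$ suffices for exact recovery in polynomial time, and width $\Omega(N)$ is necessary for any attack. Fix $\delta$. With ten classes, the upper bound is $N^{11/9}(\log N)^{O(1)}$. If $\log N/\log\log N\le C\le(\log N)^{O(1)}$, it is $N(\log N)^{O(1)}$. In that range the threshold in trained parameters is $Nd$ up to logarithms, as the law of \citet{iurada} predicts, and an efficient algorithm attains it.

\section{Discussion, Limitations, and Conclusion}

We have shown that a well-conditioned training set can be computed exactly from the initial and final weights of a multiclass two-layer ReLU network, at a width exponent that tends to the optimal value $1$ as the number of classes grows. Additional classes give the examples more room to differ in their residual directions. This agrees with the multiclass trend seen by \citet{loo}, although we do not analyze their optimizer.

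The result has clear limits. The output layer is fixed, the initialization is known, and the loss is the squared loss. The inputs must be linearly independent, so $N\le d$, and poor conditioning or a large $R$ raises the required width polynomially. We have not optimized the exponents of $\Lambda$ or of the running time, and we report no experiments.

Three questions remain open. For fixed $C\ge7$, a factor $N^{2/(C-1)}$ separates our two bounds. We give no guarantee for one or two outputs. Finally, our fingerprints come from the random initial outputs, and we do not know whether setting those outputs to zero makes reconstruction at nearly linear width computationally hard.

\appendix
\section*{Appendix}

We use standard scalar concentration inequalities and bounds on the singular values of Gaussian matrices \citep{vershynin}. We also use the following form of the matrix Bernstein inequality \citep{tropp}. Let $\Psi_1,\dots,\Psi_m$ be i.i.d.\ positive semidefinite $n\times n$ matrices with $\|\Psi_j\|_\op\le L$. With probability at least $1-2ne^{-t}$,
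\begin{equation}\label{eq:bern}
\Big\|\frac1m\sum_j\Psi_j-\E\Psi_1\Big\|_\op=O\bigg(\sqrt{\frac{Lt\,\|\E\Psi_1\|_\op}m}+\frac{Lt}m\bigg).
\end{equation}
In our applications, $n$ and $\E\|\Psi_1\|_\op^2$ are $m^{O(1)}$, and $\|\Psi_j\|_\op\le L$ holds with overwhelming probability. By Cauchy--Schwarz, truncating at $L$ changes the mean by at most $m^{-2}$, which is negligible below.

\section{Estimates for a Single Neuron}

Let $z\sim\mathcal N(0,G)$ and $a\sim\mathcal N(0,I_C)$ be independent. Put $\varsigma=\sign z$ and $\varphi(\mu,v)=a\cdot(\mu+\sum_k\varsigma_kv_k)$.

\begin{lemma}\label{lem:one}
For all $\tau>0$, $\beta\in\R^N$ and $p=(\mu,v)$:
\begin{enumerate}
\item[(a)] $\Pr(|z_k|\le\tau\mid z_l,\ l\ne k)\le\tau\sqrt\kappa$.
\item[(b)] $\beta\cdot\varsigma$ has sub-Gaussian norm $\tO(\|\beta\|)$, and $\varphi(p)$ has sub-exponential norm $\tO(\|p\|)$.
\item[(c)] If $v_i=0$ and $s\in\{\pm1\}$, then $\E[1\{sz_i\le-2\theta\}\varphi(p)^2]\gtrsim\|p\|^2$.
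\item[(d)] If $\|p\|\le1$, then $\E\big||\varphi(0,v)|-|\varphi(\mu,0)|\big|\gtrsim\tail(v)^8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the conditional variance of $z_k$ is $1/(G^{-1})_{kk}\ge1/\kappa$.

For the other parts, note that $\theta^2\le1/\kappa$. Write $z=z'+\theta z''$, with $z'\sim\mathcal N(0,G-\theta^2I)$ and $z''\sim\mathcal N(0,I)$ independent. Given $z'$, the signs $\varsigma_k$ are independent. Their conditional means $\bar\varsigma_k$ are odd, $(1/\theta)$-Lipschitz functions of $z'_k$. Their conditional variances $V_k$ are at least $1/2$ when $|z'_k|\le\theta$. Any two coordinates of $z'$ can be realized as inner products of a planar standard Gaussian with vectors of length at most one. Hence
\begin{equation}\label{eq:pair}
\Pr(|z'_k|\le\theta,\ |z'_l|\le\theta)\ge1-e^{-\theta^2/2}\gtrsim1 .
\end{equation}

(b) Apply Hoeffding's lemma to $\beta\cdot(\varsigma-\bar\varsigma)$ given $z'$. The remainder $\beta\cdot\bar\varsigma$ is a centered, $(\sqrt\kappa\|\beta\|/\theta)$-Lipschitz function of a standard Gaussian vector, so Gaussian concentration applies to it. Finally, $\varphi(p)$ is a sum of $C$ products of sub-Gaussian variables.

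(c) By symmetry, take $s=1$. Call the expectation $B^2$. Given $z'$ and $z''_i$, the conditional mean of $\varphi(p)^2$ is at least $\sum_{k\ne i}V_k\|v_k\|^2$. If $|z'_i|\le\theta$, $|z'_k|\le\theta$ and $z''_i\le-3$, then $z_i\le-2\theta$ and $V_k\ge1/2$. So \eqref{eq:pair} gives $B\gtrsim\|v\|$. The triangle inequality in $L^2$ and part (b) give $B\ge\Pr(z_i\le-2)^{1/2}\|\mu\|-\tO(\|v\|)$. Together these imply $\|\mu\|\lesssim B$.

(d) Put $\phi_1=|\varphi(0,v)|$ and $\phi_2=|\varphi(\mu,0)|$. Condition on $a$ and $z'$, and expand $\phi_1^2-\phi_2^2$ in the independent centered variables $\varsigma_k-\bar\varsigma_k$. The products over pairs $k<l$ have coefficients $2(a\cdot v_k)(a\cdot v_l)$. They are orthogonal to each other and to all remaining terms. Using $\E[(a\cdot v_k)^2(a\cdot v_l)^2]\ge\|v_k\|^2\|v_l\|^2$ and \eqref{eq:pair},
\[
\E(\phi_1^2-\phi_2^2)^2\ge4\sum_{k<l}\|v_k\|^2\|v_l\|^2\,\E[V_kV_l]
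\gtrsim\|v\|^4-\sum_k\|v_k\|^4\ge\tail(v)^4 .
\]
On the other hand, $(\phi_1^2-\phi_2^2)^2\le|\phi_1-\phi_2|^{1/2}(\phi_1+\phi_2)^{7/2}$. By Cauchy--Schwarz and part (b), its expectation is $\tO\big((\E|\phi_1-\phi_2|)^{1/2}\big)$. Squaring proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:stats}: Statistics of the Initial Neurons}
\label{app:stats}

The bounds on $\|a_j\|$ and $\|W_0\Pi\|_\op$ are standard Gaussian estimates.

(a) Consider the vectors $(1,\varsigma_{j\cdot},\Pi w_j)\otimes a_j$, which lie in a space of dimension $(2N+1)C$. Their squared norms are $\tO(N)$ with overwhelming probability. Since $\E[\varsigma_{jk}\Pi w_j]=\sqrt{2/\pi}\,x_k$, their second moment is
\[
\begin{pmatrix}1&0&0\\0&\Gamma&\sqrt{2/\pi}\,X\\0&\sqrt{2/\pi}\,X^\top&\Pi\end{pmatrix}\otimes I_C .
\]
By \eqref{eq:bern}, the empirical second moment is within $\tO(\sqrt{N/m})$ of this in operator norm. The first two block rows and columns give the formula for $\|\Phi p\|_m^2$. The last diagonal block bounds $\cM$. The block $\sqrt{2/\pi}\,X^\top$ gives the estimate for $\cM\cS$.

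(b) We have $\relu(z)=z/2+|z|/2$, and the two vectors are uncorrelated by symmetry. So the covariance of $\relu(z)$ is at least $G/4$. It is at most $\kappa I$ by the Gaussian Poincar\'e inequality. Put $\tilde H_j=H_{j\cdot}-\mathbf1/\sqrt{2\pi}$, which has mean zero. By \eqref{eq:bern}, the empirical second moment of $(1,\tilde H_j)$ has spectrum between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. Evaluate this quadratic form at $(\beta\cdot\mathbf1/\sqrt{2\pi},\beta)$.

(c) Apply \eqref{eq:bern} to the outer products of $1\{sz_{ji}\le-2\theta\}(1,\varsigma_{j\cdot})\otimes a_j$. For large $\gamma_0$, the error $\tO(\sqrt{N/m})\|p\|^2$ is less than half the lower bound in Lemma~\ref{lem:one}(c).

(d) Condition on an $A$ with $\max_j\|a_j\|\lesssim1$. For a fixed unit $p$, the variables $(\Phi p)_j$ are independent with sub-Gaussian norm $\tO(1)$, by Lemma~\ref{lem:one}(b). So for some $L\lesssim1$,
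\[
\Pr\Big(\sum_{j\in I}(\Phi p)_j^2>Lt\Big)\le2^{|I|}e^{-t}.
\]
Take $t$ to be a large multiple of $(|I|+NC)\log m$. Then take a union bound over all sizes $|I|$, over the at most $m^{|I|}$ sets of each size, and over a $\frac12$-net of unit vectors $p$ with at most $5^{(N+1)C}$ points. Passing from the net to the sphere costs a factor of $4$.

(e) For fixed $\|p\|\le1$, $\mathcal D(\cS v,A\mu)$ is an average of $m$ i.i.d.\ variables with sub-exponential norm $\tO(1)$. Take a $(1/m)$-net of the unit ball with at most $(3m)^{(N+1)C}$ points. By the scalar Bernstein inequality, the average is within $\tO(\sqrt{N/m})$ of its mean at every point of the net. The average and its mean are $\tO(1)$-Lipschitz in $p$, by part (a) and Lemma~\ref{lem:one}(b). So the estimate extends to the ball, and Lemma~\ref{lem:one}(d) completes the proof. \qed

\section{Proof of Lemma~\ref{lem:band}: Neurons Near the Threshold}
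\label{app:band}

(a) By Lemma~\ref{lem:one}(a), the first two sums are binomial with means $\tO(m\tau)$ and $\tO(m\tau^2)$. Both $m\tau$ and $m\tau^2$ are at least one, so Chernoff's bound gives the claims. For the third sum, reveal $\chi_{j1},\dots,\chi_{jN}$ in order. Each equals one with conditional probability at most $\tau\sqrt\kappa$. Since $|G_{ki}|\le1$ and $\sum_k|G_{ki}|\le\kappa\sqrt N$,
\[
\E\exp\Big(\sum_k\chi_{jk}|G_{ki}|\Big)\le\exp\big(2\tau\kappa^{3/2}\sqrt N\big)\le\exp(2\kappa^{3/2}).
\]
Now apply Markov's inequality.

(b) The operator $\hat K$ is an average of i.i.d.\ positive semidefinite operators of norm at most $\kappa\|a_j\|^2\lesssim1$. So \eqref{eq:bern} gives the first claim.

The quadratic form in the second claim is a sum of $m$ independent copies of
\[
\Psi(v)=\sum_k1\{|z_k|\le\tau\}\Big(\sum_iG_{ki}\frac{1+\varsigma_i}2\beta_i\Big)^2,\qquad\beta_i=a\cdot v_i ,
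\]
which has norm at most $\kappa^2\|a\|^2$. Twice the inner sum equals
\[
(G\beta)_k+\varsigma_k\beta_k+\sum_{i\ne k}G_{ki}\varsigma_i\beta_i ,
\]
and the last term does not involve $z_k$. By Lemma~\ref{lem:one}(a) and $\Gamma\preceq\kappa I$,
\[
\E[\Psi(v)\mid a]\le\tau\sqrt\kappa\sum_k\Big((G\beta)_k^2+\beta_k^2+\kappa\sum_iG_{ki}^2\beta_i^2\Big)\lesssim\tau\|\beta\|^2 .
\]
Since $\E\|\beta\|^2=\|v\|^2$, we have $\|\E\Psi\|_\op\lesssim\tau$. By \eqref{eq:bern}, the average of the $m$ copies has norm $\tO(\tau+1/m)=\tO(\tau)$.

(c) First fix $t$, $i$ and $j$, and let $\mathbf e_i$ be the $i$th coordinate vector. Row $i$ of $r_t^\infty$ is $r_0^\top\beta$ with $\beta=M_t\mathbf e_i$. Entry $(j,i)$ of $(\cJ_Sr_t^\infty)G$ is $a_j\cdot r_0^\top\beta$ with $\beta=M_t\diag(S_{j\cdot})G\mathbf e_i$. In both cases $\beta$ depends only on $W_0$ and $\|\beta\|\le\kappa$. It suffices to show $\|r_0^\top\beta\|\lesssim1$.

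Let $y$ be a column of $[Y,\mathbf1]$. In the first case, $|\beta\cdot y|\le R$. In the second,
\[
\beta\cdot y=\frac12(GM_ty)_i+\frac12\sum_k\varsigma_{jk}G_{ki}(M_ty)_k .
\]
The coefficients of the $\varsigma_{jk}$ are deterministic, with Euclidean norm at most $\kappa R$. So $|\beta\cdot y|\lesssim1$ with overwhelming probability, by Lemma~\ref{lem:one}(b). In both cases we conclude that $\|Y^\top\beta\|\lesssim1$ and, by Lemma~\ref{lem:stats}(b), that $\|H\beta\|_m\lesssim1$. Given $W_0$, the vector
\[
r_0^\top\beta=Y^\top\beta-m^{-1/2}A^\top H\beta
\]
is Gaussian with covariance $\|H\beta\|_m^2I_C$. Hence it is $\tO(1)$ with overwhelming probability.

To cover all times, note that $\sum_t\|M_{t+1}-M_t\|_\op\le\kappa^2$. So there is a deterministic set of at most $1+\kappa^2m$ times, including $0$, such that every $M_t$ is within $1/m$ of $M_{t'}$ for some $t'$ in the set. Take a union bound over this set. The case $t'=0$ gives $\|r_0\|\lesssim\sqrt N$. Replacing $t$ by $t'$ therefore changes each entry by $\tO(\sqrt N/m)$. \qed

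\section{Proof of Theorem~\ref{thm:noise}: Noisy Weights}
\label{app:noise}

Work on the events of Lemma~\ref{lem:stats} and Proposition~\ref{prop:finger}. Since $d\le m$, we may also assume $\|W_0\|_\op\lesssim\sqrt m$. Put $\varepsilon'=\Lambda^{-\gamma_0}\rho$. By \eqref{eq:norms}, the $N$th singular value of $\Delta W$ is $\gtrsim\min_i\lambda_i\gtrsim\bar TN^{-1/C}$. By \eqref{eq:q}, $\|\Xi\|_\op\lesssim\varepsilon'\min_i\lambda_i$.

Let $\Pi'$ project onto the top $N$ right singular vectors of $\Delta W+\Xi$. The theorem of \citet{wedin} bounds $\|\Pi'-\Pi\|_\op$ by a constant times $\|\Xi\|_\op$ divided by the $N$th singular value of the rank-$N$ matrix $\Delta W$. So $\|\Pi'-\Pi\|_\op\lesssim\varepsilon'$. In particular $X\Pi'$ has rank $N$, and its pseudoinverse $(X\Pi')^+$ maps $\R^N$ onto the range of $\Pi'$ with norm $\tO(1)$.

The rank-$N$ approximation is $(\Delta W+\Xi)\Pi'$. Its column space is spanned by the columns of
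\[
\sqrt m\,(\Delta W+\Xi)(X\Pi')^+\diag(\lambda)^{-1}=[b_1,\dots,b_N]+\sqrt m\,\Xi\,(X\Pi')^+\diag(\lambda)^{-1}.
\]
The last term has operator norm $\tO(\varepsilon'\sqrt m)$. For large $\gamma_0$, these columns therefore satisfy (F1) with $2\varepsilon$ in place of $\varepsilon$. Replacing $\Pi$ by $\Pi'$ changes $\cM g$ by $\tO(\varepsilon')\|g\|_m$.

Thus \eqref{eq:coord} and \eqref{eq:norms} hold for the new columns and the new $\cM$. The proof of Theorem~\ref{thm:main} up to \eqref{eq:close} does not use (F2), so it applies unchanged. Its error $\tO(\zeta^{1/16})$ is at most $1/\Lambda$ for large $\gamma_1$. \qed

\section{Proofs for Random Inputs}
\label{app:random}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
The matrix $X$ is a Gaussian matrix with normalized rows, and $N\le d/2$. So the spectrum of $G$ lies in a fixed interval $[1/\kappa,\kappa]$, except with probability $O(e^{-\Omega(d)})$.

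Put $L=\log(NC/\delta)$. Fix $i$ and a column $y$ of $[Y,\mathbf1]$. Obtain $G'$, $K'$ and $y'$ by deleting example $i$, and extend $r'_t=(I-\eta K')^ty'$ by a zero in position $i$. This sequence is independent of $x_i$. Condition on the other examples, and suppose that the spectrum of $G'$ lies in $[1/\kappa,\kappa]$, as it does whenever that of $G$ does. Then $\|r'_t\|\le\sqrt N$, and the sequence has total length $O(\sqrt N)$.

We have $(Gr'_t)_i=x_i\cdot X^\top r'_t$, where $X^\top r'_t$ does not depend on $x_i$ and has norm $O(\sqrt N)$. Apply concentration on the sphere at $O(\sqrt N)$ times whose iterates form a $1$-net of the sequence, and also to each $x_i\cdot x_l$. With probability at least $1-\delta/(N(C+1))$,
\[
\sup_t|(Gr'_t)_i|=O(\sqrt L),\qquad\max_{l\ne i}G_{il}^2=O(L/d).
\]
Since $|K_{il}-G_{il}/4|\le G_{il}^2/4$ and $\|r'_t\|_1\le N$, it follows that $\sup_t|(Kr'_t)_i|=O(L)$.

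The difference $\psi_t=M_ty-r'_t$ satisfies $\|\psi_0\|\le1$ and
\[
\psi_{t+1}=(I-\eta K)\psi_t-\eta\,(Kr'_t)_i\,\mathbf e_i .
\]
So $\|\psi_t\|=O(L)$ for all $t$. Hence both $(M_ty)_i=(\psi_t)_i$ and $(GM_ty)_i=(G\psi_t)_i+(Gr'_t)_i$ are $O(L)$. A union bound over $i$ and $y$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mathcal W$ be the span of the rows of $W_0$ and $W_T$. Its dimension is at most $2m\le d/2$. Training commutes with orthogonal maps of the input space. So for an independent Haar orthogonal matrix $O$, the tuple $(XO,A,W_0O,W_TO)$ has the same law as $(X,A,W_0,W_T)$. Given the original tuple and $(W_0O,W_TO)$, the law of $O$ is invariant under right multiplication by any orthogonal matrix that fixes $W_0O$ and $W_TO$. It follows that, given the attacker's input, the law of $X$ is invariant under orthogonal maps that fix $\mathcal W$ pointwise.

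The component $x_i^\perp$ of $x_i$ orthogonal to $\mathcal W$ therefore has a conditionally uniform direction in a space of dimension at least $d/2$. This gives $\E\max_l(\hat x_l\cdot x_i^\perp)^2=O(\log(2n)/d)$. The remaining components satisfy $\sum_i\|x_i-x_i^\perp\|^2\le2m\|X\|_\op^2$, and $\E\|X\|_\op^2=O(1)$. Finally, use
\[
(\hat x_l\cdot x_i)^2\le2\|x_i-x_i^\perp\|^2+2(\hat x_l\cdot x_i^\perp)^2 ,
\]
maximize over $l$, and average over $i$.
\end{proof}

\end{document}
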